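\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{The effective number of distinct eigenvalues\\ of a matrix after perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank one update at most doubles the worst-case number of Krylov iterations needed for an exact solution. We find what replaces this rule when the iteration is stopped at a fixed tolerance $\eps\le 1/6$, in exact arithmetic. Let $A$ and $A+B$ be nonsingular, with $B$ of rank $r$ and $\|(A+B)^{-1}B\|$ bounded. If $A$ is normal and GMRES reaches the tolerance within $k\ge2$ iterations for every right-hand side, then $O(rk\log k)$ iterations suffice for $A+B$. The update need not be symmetric, and the bound is independent of the dimension, the condition number and the shape of the spectrum. For a general $A$ of bounded condition number, with $k$ its ideal GMRES count, the bound is $O(rk^2)$. Both orders are attained by matrices of bounded condition number. We also determine, up to absolute constants, the dependence on the tolerance, on $\|(A+B)^{-1}B\|$, and on the condition number of $A$ or of its eigenvectors. As an application we treat deflated symmetric Jacobians with inexact positive definite preconditioners.
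\end{abstract}

\noindent\textbf{Key words.} distinct eigenvalues, low rank perturbation, GMRES, harmonic measure, deflation.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 65F10, 30C85.

\section{Effectively distinct eigenvalues after perturbation}

Farrell \cite{farrell} proved that an update of rank $r$ multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$, and deduced a doubling rule for Krylov iterations. The eigenvalue bound has since been refined \cite{wangwu,xu}, and the Jordan structures that a rank one update can produce are known \cite{thompson}. These results do not apply to a solver stopped at a tolerance, whose speed usually comes from eigenvalues that are clustered but not repeated. Bounds at a positive tolerance are known for perturbations of the identity \cite{cikm,carr,moret}. Blechta \cite{blechta} extended them to operators on which GMRES contracts at every step, which corresponds to $k=1$ below. Nevanlinna and Hyv\"onen \cite{hyvonen,nevanlinna} treat low rank and compact perturbations through the growth of the resolvent. To our knowledge, these works do not determine how large the new iteration count can be in terms of the old one. Here we do so up to absolute constants.

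Let $\Lambda(M)$ denote the set of eigenvalues of a nonsingular complex matrix $M$. Norms are Euclidean, $\kappa(M)=\|M\|\,\|M^{-1}\|$, and $\cP_m$ is the set of polynomials $p$ of degree at most $m$ with $p(0)=1$. We write $H_j=\sum_{i=1}^j 1/i$, with $H_0=0$. Arithmetic is exact throughout.

\begin{definition}[Effective number of distinct eigenvalues]
For $0\le\eps<1$, let $\nu_\eps(M)$ be the least $m$ such that some $p\in\cP_m$ satisfies $|p|\le\eps$ on $\Lambda(M)$.
\end{definition}

\begin{definition}[Iteration count]
Let $e_m(M)=\min_{p\in\cP_m}\|p(M)\|$ be the ideal GMRES residual \cite{gt}. Then $N_\eps(M)$ is the least $m$ with $e_m(M)\le\eps$.
\end{definition}

\begin{remark}
We have $\nu_0(M)=|\Lambda(M)|$, while $N_0(M)$ is the degree of the minimal polynomial. Always $\nu_\eps(M)\le N_\eps(M)$, and GMRES reduces every initial residual by the factor $\eps$ within $N_\eps(M)$ iterations. If $M$ is normal, both numbers equal the worst-case GMRES count \cite{gg,joubert}.
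\end{remark}

\begin{definition}[Type of a matrix]
A matrix has type $(s,\chi)$ if it equals $XDX^{-1}$, where $\kappa(X)\le\chi$ and $D$ is a direct sum of blocks $\lambda(I+U)$, each $U$ being a nilpotent Jordan block of order at most $s$.
\end{definition}

Every nonsingular matrix has a type. Diagonalizable matrices have $s=1$, and normal matrices have type $(1,1)$.

The following assumptions hold for the rest of the paper. The matrices $A$ and $C=A+B$ are nonsingular, $k,r\ge1$ are integers, and
\[
\rank B\le r,\qquad \beta\ge\max\{1,\|C^{-1}B\|\},\qquad 0<\eps\le\tfrac16,\qquad h=\ln\frac1{2\eps}\ge\ln 3 .
\]
A parameter such as $\beta$ is unavoidable, since an update can move an eigenvalue arbitrarily close to zero. Our main result is the following.

\begin{theorem}\label{thm:main}
If $A$ has type $(s,\chi)$ and $\nu_\eps(A)\le k$, then
\begin{equation}\label{eq:main}
\nu_\eps(C)\le N_\eps(C)\le (r+1)\,k\left(8s\ln(ek)+\frac{\ln(\beta\chi)}{h}\right).
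\end{equation}
\end{theorem}

There is no interlacing in this setting, and $C$ may be far from normal even when $A$ is normal. We therefore do not try to locate the eigenvalues of $C$, and work instead on a lemniscate surrounding those of $A$. Given $p(z)=\prod_{j=1}^d(1-z/\theta_j)$ with $d\ge1$, put
\[
u=\ln|p|+h,\qquad \Omega=\{u>0\},\qquad \Gamma=\partial\Omega=\{|p|=2\eps\}.
\]
By the maximum principle $\Omega$ is connected, and it contains the origin because $u(0)=h$. Let $\omega$ be the harmonic measure of $\Omega\cup\{\infty\}$ at the origin. It is a probability measure on $\Gamma$, and
\begin{equation}\label{eq:submean}
v(0)\le\int\varphi\,d\omega
\end{equation}
whenever $v$ is subharmonic and bounded above in $\Omega$, $\varphi$ is continuous on $\Gamma$, and $\limsup v\le\varphi$ at each point of $\Gamma$ \cite[Chapter 4]{ransford}. Finally, set
\[
R(z)=z(A-zI)^{-1},\qquad G(z)=1+\|R(z)\|.
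\]

The first lemma reduces the problem to an average of $\ln G$. It uses the classical device of clearing the poles of a resolvent with a determinant; see \cite{hyvonen,nevanlinna} for related arguments about Krylov methods.

\begin{lemma}\label{lem:jensen}
If $d\le k$ and $|p|\le\eps$ on $\Lambda(A)$, then for every $m\ge0$
\[
\ln e_m(C)\le-\frac{(m+1)h}{k}+r\ln\beta+(r+1)\int\ln G\,d\omega .
\]
\end{lemma}

\begin{proof}
The number $e_m(C)$ is the distance from $I$ to the span of $C,\dots,C^m$. By duality there is a matrix $W$ of trace norm at most one with
\[
\tr W=e_m(C),\qquad \tr(WC^j)=0\quad(1\le j\le m).
\]
Let $T(z)=I+C^{-1}BR(z)$. Since $C^{-1}BA^{-1}=A^{-1}-C^{-1}$, we have
\[
I-zC^{-1}=T(z)(I-zA^{-1}),\qquad (I-zA^{-1})^{-1}=I+R(z).
\]
Hence, as rational functions,
\begin{equation}\label{eq:F}
F(z):=\tr\big(W(I+R(z))\adj T(z)\big)=\det T(z)\,\tr\big(W(I-zC^{-1})^{-1}\big).
\end{equation}
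The first expression shows that the poles of $F$ lie in $\Lambda(A)$, which is disjoint from $\overline\Omega$, and that $F(0)=e_m(C)$. For large $z$ the matrix $T(z)$ is bounded and $(I-zC^{-1})^{-1}=-\sum_{j\ge1}z^{-j}C^j$. The second expression therefore gives $F(z)=O(z^{-m-1})$. It follows that
\[
v=\ln|F|+\frac{m+1}{k}\,u
\]
is subharmonic and bounded above in $\Omega$.

The matrix $T(z)$ is the identity on a subspace of codimension at most $r$, so at most $r$ of its singular values exceed one. Each is at most $1+\beta\|R(z)\|\le\beta G(z)$. The norm of the adjugate is the product of all singular values but the smallest, and so $|F|\le\beta^rG^{r+1}$. Now apply \eqref{eq:submean}, with $u=0$ on $\Gamma$ and $u(0)=h$.
\end{proof}

Components of $\Gamma$ can be arbitrarily small, so even for normal $A$ the maximum of $G$ on $\Gamma$ has no bound in terms of $k$ and $\eps$. The key step is that the average of $\ln G$ does have one.

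\begin{lemma}\label{lem:harmonic}
Let $\rho(z)=\sum_{j=1}^d|z|/|z-\theta_j|$. For any nonzero $\theta_1,\dots,\theta_d\in\mathbb C$,
\[
\int\ln(1+2\rho)\,d\omega\le 7h\ln(ed).
\]
\end{lemma}

\begin{proof}
Put $Y=\ln^+(\rho/(2d^2))$, where $\ln^+=\max\{\ln,0\}$. We first prove the tail bound
\begin{equation}\label{eq:weak}
\omega(Y\ge y)\le h/y\qquad(y>h).
\end{equation}
Fix $z\in\Gamma$. As in the classical minimum modulus theorems, we rotate the zeros about $z$ onto one ray, and set $\psi(t)=\prod_j(1-t/|z-\theta_j|)$. Markov's inequality for polynomials on $[0,|z|]$ gives
\[
\rho(z)=|z|\,|\psi'(0)|\le 2d^2\max_{0\le t\le|z|}|\psi(t)|.
\]
Let $t$ attain the maximum. On the circle $|\zeta-z|=t$ the triangle inequality gives $|p(\zeta)/p(z)|\ge|\psi(t)|$, and thus $u(\zeta)\ge\ln(\rho(z)/(2d^2))$. Every connected set containing $0$ and $z$ meets this circle. Consequently, if $O$ is the component of $\{u<y\}$ containing the origin, then $Y<y$ on $\Gamma\cap O$.

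Define $v=u/y$ on $\overline\Omega\cap O$ and $v=1$ on the rest of $\overline\Omega$. This function is continuous and takes values in $[0,1]$. It is superharmonic in $\Omega$, because at each point it is either locally harmonic or equal to its maximum. Applying \eqref{eq:submean} to $-v$ gives $\omega(\Gamma\setminus O)\le v(0)=h/y$, which proves \eqref{eq:weak}.

The bound \eqref{eq:weak} is not integrable at infinity, so large values of $Y$ need a second argument. Order the zeros so that $|\theta_1|\le\dots\le|\theta_d|$. Call $i$ a \emph{break} if $i=d$ or $|\theta_{i+1}|\ge2d|\theta_i|$, and let $p_i(z)=\prod_{j\le i}(1-z/\theta_j)$. For a break $i$ we claim that
\begin{equation}\label{eq:break}
i\ln^+\frac{|z|}{2|\theta_i|}\le\ln|p_i(z)|+h+1\qquad(z\in\Gamma).
\end{equation}
If $|z|\ge2|\theta_i|$, every factor of $p_i$ has modulus at least $|z|/(2|\theta_i|)$. If $|z|<2|\theta_i|$, then $|p(z)/p_i(z)|\le(1+1/d)^d\le e$, so $|p_i(z)|\ge e^{-h-1}$. This proves \eqref{eq:break}.

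The function $\ln|p_i|-(i/d)u$ is bounded and harmonic in $\Omega$ and continuous up to $\Gamma$. Therefore $\int\ln|p_i|\,d\omega=-ih/d\le0$. For each $j$ let $j^*$ be the first break with $j^*\ge j$, and put
\[
Z(z)=\sum_{j=1}^d\ln^+\frac{|z|}{2|\theta_{j^*}|}.
\]
Integrating \eqref{eq:break} gives
\begin{equation}\label{eq:Z}
\int Z\,d\omega\le\sum_{j=1}^d\frac{h+1}{j^*}\le(h+1)H_d\le2h\ln(ed).
\end{equation}

Since $|\theta_{j^*}|\le(2d)^{d-1}|\theta_j|$ and $1+2(2d)^{d-1}\le(3d)^d$, we have
\[
\sum_j\ln(1+|z/\theta_j|)\le Z(z)+d^2\ln(3d).
\]
Moreover, on $\Gamma$,
\[
\rho(z)=e^h\sum_j|z/\theta_j|\prod_{i\ne j}|1-z/\theta_i|\le d\,e^h\prod_j(1+|z/\theta_j|).
\]
Thus $Y\le Z+K$ with $K=h+d^2\ln(3d)$, and hence $Y\le Z+\min\{Y,K\}$. As $K/h\le ed^3$, the bound \eqref{eq:weak} yields
\begin{equation}\label{eq:trunc}
\int\min\{Y,K\}\,d\omega\le h+\int_h^K\frac hy\,dy\le3h\ln(ed).
\end{equation}
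Finally, $\ln(1+2\rho)\le\ln(1+4d^2)+Y\le2h\ln(ed)+Y$. Adding \eqref{eq:Z} and \eqref{eq:trunc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $p\in\cP_k$ with $|p|\le\eps$ on $\Lambda(A)$. Its degree $d$ is positive because $\eps<1$. For $z\in\Gamma$ and $\lambda\in\Lambda(A)$,
\[
\frac12\ge\left|\frac{p(\lambda)}{p(z)}\right|=\prod_j\left|1+\frac{\lambda-z}{z-\theta_j}\right|\ge1-\sum_j\frac{|\lambda-z|}{|z-\theta_j|}.
\]
So $\xi=|z|/|\lambda-z|$ is at most $2\rho(z)$. Since $|\lambda|/|\lambda-z|\le1+\xi$, a block of order at most $s$ satisfies
\[
\big\|z\big(\lambda(I+U)-zI\big)^{-1}\big\|\le\xi\sum_{j=0}^{s-1}(1+\xi)^j=(1+\xi)^s-1.
\]
Therefore $G\le\chi(1+2\rho)^s$ on $\Gamma$, and the two lemmas give
\begin{equation}\label{eq:rate}
e_m(C)\le\beta^r\chi^{r+1}\,(2\eps)^{(m+1)/k-7s(r+1)\ln(ek)}\qquad(m\ge0).
\end{equation}
Let $m$ be the integer part of the right side of \eqref{eq:main}. Since $s(r+1)\ln(ek)\ge2$, we obtain $e_m(C)\le(2\eps)^2\le\eps$.
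\end{proof}

\begin{corollary}\label{cor:normal}
Let $A$ be normal, and suppose that GMRES reaches the tolerance $\eps$ on $A$ within $k$ iterations for every right-hand side. After any rank one update with $C$ nonsingular, it does so on $C$ within $16k\ln(ek)+2k(\ln\beta)/h$ iterations.
\end{corollary}

\section{Krylov iterations after an update of a general matrix}

We now drop all assumptions on the eigenvectors and the Jordan structure. The spectrum then no longer controls convergence, so the hypothesis is placed on $N_\eps(A)$.

\begin{theorem}\label{thm:general}
If $N_\eps(A)\le k$ and $\kappa(A)\le\kappa$, then
\begin{equation}\label{eq:general}
N_\eps(C)\le(r+1)\,k\left(2+\frac{k\ln(10\kappa)+\ln\beta}{h}\right).
\end{equation}
\end{theorem}

\begin{proof}
Scale $A$ and $B$ so that $\|A^{-1}\|=1$ and $\|A\|\le\kappa$. Choose $p\in\cP_k$ with $\|p(A)\|\le\eps$. If a zero $\theta$ of $p$ has $|\theta|<1/2$, then $\|(I-A/\theta)^{-1}\|\le1$, and deleting that factor does not increase $\|p(A)\|$. We may thus assume that $|\theta_j|\ge1/2$ for $1\le j\le d$, where $1\le d\le k$.

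Telescoping gives $p(z)I-p(A)=(A-zI)Q(z)$, where
\[
Q(z)=\sum_{j=1}^d\frac1{\theta_j}\prod_{i<j}(I-A/\theta_i)\prod_{i>j}(1-z/\theta_i).
\]
For $z\in\Gamma$ we have $\|(p(z)I-p(A))^{-1}\|\le1/\eps$. If also $|z|\le2\kappa$, then $\|Q(z)\|\le2d(5\kappa)^{d-1}$, so
\[
G(z)\le1+4d\kappa(5\kappa)^{d-1}/\eps\le 2d(5\kappa)^de^h\le(10\kappa)^ke^h .
\]
If $|z|>2\kappa$, then $G(z)\le3$ and the same bound holds. Lemma \ref{lem:jensen} now gives
\begin{equation}\label{eq:rate2}
e_m(C)\le\beta^r(10\kappa)^{(r+1)k}(2\eps)^{(m+1)/k-(r+1)}\qquad(m\ge0).
\end{equation}
When $m$ is the integer part of the right side of \eqref{eq:general}, this is at most $(2\eps)^{r+1}\le\eps$.
\end{proof}

\begin{remark}
Take $k=N_0(A)$ and $m=(r+1)k$ in \eqref{eq:rate2}, and let $\eps\to0$. The result is $N_0(C)\le(r+1)N_0(A)$, so the doubling rule of \cite{farrell} is recovered in the limit.
\end{remark}

\section{Sharpness of the bounds}

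Say that $C$ \emph{requires $m$ iterations} if $\nu_\eps(C)\ge m$ and, for some initial residual, GMRES needs at least $m$ iterations to halve the residual norm. The lower bounds below therefore concern the actual iteration as well as the quantities $\nu_\eps$ and $N_\eps$.

For a finite set $X\subset\mathbb C\setminus\{0\}$ define
\[
w(x)=\prod_{y\in X\setminus\{x\}}\frac{|y|}{|y-x|},\qquad L(X)=\sum_{x\in X}w(x).
\]
The next lemma combines two standard tools: the description of worst-case GMRES by these Lagrange weights \cite{lt}, and the stagnation of GMRES on cyclic shifts. We write $S_D$ for the cyclic shift matrix of order $D$.

\begin{lemma}\label{lem:stall}
Let $C$ act on an orthogonal sum $V_0\oplus\dots\oplus V_{D-1}$, mapping $V_j$ into $V_{j+1}$ with indices modulo $D$. Suppose that $V_0$ contains orthonormal vectors $v_x$, $x\in X$, with $C^Dv_x=xv_x$. If $L(X)<2$, then $C$ requires $D|X|$ iterations.
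\end{lemma}

\begin{proof}
Let $\phi(z)=\sum_j\phi_jz^j$ lie in $\cP_{D|X|-1}$, and put $\psi(z)=\sum_j\phi_{jD}z^j\in\cP_{|X|-1}$. Lagrange interpolation of $\psi(0)=1$ gives
\begin{equation}\label{eq:lagrange}
\sum_{x\in X}\frac{w(x)}{L(X)}|\psi(x)|\ge\frac1{L(X)}>\frac12 .
\end{equation}
Take the unit vector $b=\sum_x(w(x)/L(X))^{1/2}v_x$. The component of $\phi(C)b$ in $V_0$ is $\psi(C^D)b$, whose norm exceeds $1/2$ by \eqref{eq:lagrange} and the Cauchy--Schwarz inequality.

Also, $C$ is similar to $e^{2\pi i/D}C$, so $\Lambda(C)$ contains all $D$th roots of each $x\in X$. The mean of $\phi$ over these roots is $\psi(x)$. Hence $\max_{\Lambda(C)}|\phi|>1/2$.
\end{proof}

The first example shows that the logarithm in Theorem \ref{thm:main} cannot be removed. It uses the known fact that a tight cluster of large eigenvalues can absorb several zeros of the residual polynomial \cite{cls,soliman}.

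\begin{theorem}\label{thm:log}
For every $k\ge4$ and $r\ge1$ there are a normal matrix $A$ with $N_\eps(A)\le k$ and an update $B$ of rank at most $r$ with $\|C^{-1}B\|\le1$, such that $C$ requires $rk\ln k/20$ iterations. If $k$ is large enough in terms of $r$ and $\eps$, one can also have $\kappa(A)\le2$ and $\kappa(C)\le4$.
\end{theorem}

\begin{proof}
Fix $d\ge2$ and write $\sigma_j=j(j+1)/2$. Define integers by $m_0=1$ and
\[
c_j=\Big\lceil\frac1{\sigma_j}\sum_{i=0}^{j-1}(j-i)m_i\Big\rceil,\qquad m_j=c_j+r\qquad(1\le j<d).
\]
Induction with the identity $\sum_{i<j}(j-i)H_i=\sigma_j(H_{j+1}-\frac32)$ gives $1+\frac23rH_j\le m_j\le1+rj$. Let $m=\sum_{j<d}m_j$. Since $\sum_{j<d}H_j=d(H_d-1)\ge\frac12d\ln d$, and $m_j\ge r$ for $j\ge1$, we obtain
\begin{equation}\label{eq:m}
\max\{\tfrac13rd\ln d,\ \tfrac12rd\}\le m\le rd^2.
\end{equation}

Put $\tau=(m/\eps)^m$. We build a set $X$ of $m$ positive numbers in levels. Level $0$ is $\{1\}$. For $1\le j<d$, level $j$ consists of the \emph{cluster points} and the \emph{outliers}
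\[
\tau^j\big(1-i\eps\tau^{-\sigma_j}/m\big)\quad(0\le i<c_j),\qquad
\mu_{j,l}=\tau^j\Big(1+\frac{l}{2rd}\Big)\quad(1\le l\le r).
\]
Level $j$ lies in $[\tau^j/2,3\tau^j/2]$. The polynomial $p(z)=\prod_{i=0}^{d-1}(1-z/\tau^i)$ satisfies $|p|\le\eps$ at every cluster point. Indeed, at level $j$ the factors with $i<j$ contribute at most $\tau^{\sigma_j}$, the factor with $i=j$ at most $\eps\tau^{-\sigma_j}$, and the others at most one.

Let $x$ lie in level $j\ge1$. The factor $y/|y-x|$ in $w(x)$ is at most
\begin{itemize}
\item $6\tau^{i-j}$ if $y$ lies in level $i<j$;
\item $2$ if $y$ lies in a higher level;
\item $(m/\eps)\tau^{\sigma_j}$ if $x$ and $y$ are both cluster points of level $j$;
\item $3rd$ for any other $y$ in level $j$.
\end{itemize}
The constants $6$, $2$ and $3rd$ are at most $m/\eps$. By the choice of $c_j$, the integer $\sum_{i<j}(j-i)m_i-(c_j-1)\sigma_j$ is positive. Hence $w(x)\le(m/\eps)^{m-1}/\tau=\eps/m$. Also $w(1)\le(1-2/\tau)^{-m}\le3/2$. Thus $L(X)<2$.

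Let $\Theta=\diag(1,\tau,\dots,\tau^{d-1})$, and define $\mu_{0,l}$ by the same formula as the outliers. For each $l$ we have $\tau^j<\mu_{j,l}<\tau^{j+1}$, so there is a real vector $u_l$ with
\[
(u_l)_j^2=\frac{\prod_i(\mu_{i,l}-\tau^j)}{\prod_{i\ne j}(\tau^i-\tau^j)} .
\]
The eigenvalues of $\Theta+u_lu_l^T$ are $\mu_{0,l},\dots,\mu_{d-1,l}$, as one sees by evaluating its characteristic polynomial at the points $\tau^j$.

Let $\hat A$ be the direct sum of $r$ copies of $\Theta$ and of the diagonal matrix whose entries are $1$ and the cluster points. Obtain $\hat C$ by adding $u_lu_l^T$ to the $l$th copy of $\Theta$. Then $\|p(\hat A)\|\le\eps$, and $\hat C$ is symmetric with $X\subset\Lambda(\hat C)$. Write $\hat C=\hat A^{1/2}E\hat A^{1/2}$. The matrix $E-I$ is positive semidefinite of rank $r$, and the eigenvalues of $E$ other than $1$ are
\[
\det(\Theta+u_lu_l^T)/\det\Theta=\big(1+l/(2rd)\big)^d\le2.
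\]

For an even number $D$, set
\[
A=S_D\otimes\hat A^{1/D},\qquad C=A\,\diag(I,\dots,I,E,I,\dots,I),
\]
where $E$ acts on the block $V_{D/2}$. Then $A$ is normal and $\|p(A^D)\|\le\eps$, so $N_\eps(A)\le Dd$. The update has rank $r$, and
\[
\|C^{-1}B\|=\|I-E^{-1}\|\le1,\qquad\kappa(A)\le\tau^{d/D},\qquad\kappa(C)\le2\kappa(A).
\]
On $V_0$ the matrix $C^D$ equals $\hat C$. By Lemma \ref{lem:stall} and \eqref{eq:m}, $C$ requires $\frac13rDd\ln d$ iterations.

For the first claim take $D=2$ and $d=\lfloor k/2\rfloor$, so that $Dd\ge k/2$ and $\ln d\ge\frac13\ln k$. For the second take $d=\lfloor k^{1/5}\rfloor$ and $D=2\lfloor k/(2d)\rfloor$. As $k\to\infty$ with $r$ and $\eps$ fixed, $\frac13rDd\ln d\sim rk\ln k/15$, while $\ln\kappa(A)\le dm\ln(m/\eps)/D\to0$ by \eqref{eq:m}.
\end{proof}

The second example rests on a simple observation: a rank one update can cut a weighted cycle into two cycles. If one of them receives all the small weights, many eigenvalues move towards the origin at once.

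\begin{theorem}\label{thm:square}
Let $k\ge2$, $q=\lfloor k/2\rfloor$, $r\ge1$ and $\alpha,\gamma\ge1$. There are a matrix $A$ of type $(1,\gamma^q)$ and an update $B$ of rank $r$ with
\[
\|I-A^{2q}\|\le\eps,\quad\kappa(A)\le\max\{\gamma^2,2\},\quad\kappa(C)\le4\alpha^2\gamma^2,\quad\|C^{-1}B\|\le3\alpha,
\]
such that $C$ requires
\[
\frac{rk}{15}\left(1+\frac{q\ln\gamma+\ln\alpha}{h}\right)
\]
iterations. In particular, $N_\eps(A)\le k$.
\end{theorem}

\begin{proof}
Put
\[
g=\alpha\gamma^q,\qquad c=\max\Big\{0,\Big\lfloor\frac{\ln(g/2)}{\ln(3/\eps)}\Big\rfloor\Big\},\qquad f(z)=gz(1-z)^c,
\]
and let $X$ be the set of zeros of $\Phi=1+f^r$. If $c=0$, there are $r$ zeros, all of modulus $1/g$, and $L(X)=1$.

Suppose that $c\ge1$. Then $g\ge36$ and $c\le g/15$. On the circle $|1-z|=\eps/3$ we have $|f|\ge\frac{17}{18}g(\eps/3)^c>1$. On the circle $|z|=2/g$ we have $|f|\ge2(1-2c/g)>1$. For $|z|\le1/(2g)$ we have $|f|\le\frac12e^{c/(2g)}<1$. By Rouch\'e's theorem, $\Phi$ has $r$ \emph{small} zeros with $1/(2g)<|x|<2/g$, and its other $rc$ zeros satisfy $|1-x|<\eps/3$. At any zero,
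\[
x\Phi'(x)=-r\Big(1-\frac{cx}{1-x}\Big).
\]
The quantity $|cx/(1-x)|$ is at most $1/7$ at the small zeros and at least $17c$ at the others. So the zeros are simple, $w(x)=1/|x\Phi'(x)|$, and $L(X)\le\frac76+\frac1{16}<2$.

In both cases $|X|=r(1+c)$. Denote the $r$ zeros of least modulus by $x_1,\dots,x_r$, and set $a_l=\gamma^qx_l$. Then $1/(2\alpha)\le|a_l|\le2/\alpha$. Let
\[
\Delta=\begin{bmatrix}1/\gamma&0\\0&\gamma\end{bmatrix},\qquad
\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\Pi_l=\begin{bmatrix}a_l&0\\0&1/a_l\end{bmatrix},
\]
and define matrices of order $2q$ by
\[
A_1=(S_q\otimes\Delta)\diag(\Pi,I,\dots,I),\qquad C_l=(S_q\otimes\Delta)\diag(\Pi_l,I,\dots,I).
\]
The matrix $A_1$ is a weighted cyclic shift of length $2q$, with $q$ weights $\gamma$ followed by $q$ weights $1/\gamma$. Hence $A_1^{2q}=I$, and a diagonal similarity of condition number $\gamma^q$ makes $A_1$ unitary. The difference $\Pi_l-\Pi$ has rank one, and
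\[
\|C_l^{-1}(C_l-A_1)\|=\|I-\Pi_l^{-1}\Pi\|=|a_l|+1/|a_l|\le3\alpha .
\]
On the first block, $C_l^q=\Delta^q\Pi_l=\diag(x_l,1/x_l)$.

Let $A_0=S_q\otimes\diag(x^{1/q})$, where $x$ runs over the remaining $rc$ zeros; this summand is absent if $c=0$. The matrix $A_0$ is normal, its singular values lie in $[17/18,19/18]$, and $\|I-A_0^{2q}\|=\max|1-x^2|\le\eps$. Take
\[
A=A_0\oplus A_1\oplus\dots\oplus A_1,\qquad C=A_0\oplus C_1\oplus\dots\oplus C_r .
\]
The singular values of $A_1$ are $\gamma^{\pm1}$, and those of $C$ lie in $[1/(2\alpha\gamma),2\alpha\gamma]$. This gives the bounds on the condition numbers.

By Lemma \ref{lem:stall} with $D=q$, the matrix $C$ requires $qr(1+c)$ iterations. Finally, $q\ge k/3$ and $\ln g\le(1+c)\ln(6/\eps)\le4h(1+c)$, so $1+(\ln g)/h\le5(1+c)$.
\end{proof}

For example, take $r=\alpha=1$ and $\gamma=\sqrt2$, so that $\kappa(A)\le2$ and $\kappa(C)\le8$. At a fixed tolerance, a rank one update then raises the count from at most $k$ to a constant multiple of $k^2$.

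\begin{corollary}
Let $k\ge4$, $r\ge1$, $\beta\ge3$, $\chi\ge1$ and $\kappa\ge2$. Then the bound \eqref{eq:main} with $s=1$ and the bound \eqref{eq:general} are attained up to an absolute constant factor, uniformly in these parameters and in $0<\eps\le1/6$.
\end{corollary}

\begin{proof}
Put $\alpha=\beta/3$, and recall that $h\ge\ln3$. For \eqref{eq:main}, take the larger of the lower bounds in Theorem \ref{thm:log} and in Theorem \ref{thm:square} with $\gamma^q=\chi$. For \eqref{eq:general}, use Theorem \ref{thm:square} with $\gamma^2=\kappa$, noting that $q\ln\gamma\ge k\ln(10\kappa)/30$.
\end{proof}

\section{Application: inexact preconditioners and deflation}

The doubling rule was applied in \cite{farrell} to saddle point systems with an exact Schur complement preconditioner, for which the preconditioned matrix has at most three distinct eigenvalues \cite{mgw}. When the inner solves are approximate these eigenvalues generally spread into clusters, and counting them gives no useful bound. Theorem \ref{thm:main} covers this situation.

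Let $F(u)=0$ be a real nonlinear system whose Jacobian $J$ is symmetric and nonsingular at the current iterate, as in equality-constrained optimization. Let $P$ be any fixed symmetric positive definite preconditioner. Deflation \cite{fbf} removes known solutions by replacing $F$ with $MF$, where $M(u)>0$ is a scalar function with poles at those solutions. The deflated Jacobian, which we assume to be nonsingular, and the deflated Newton step are
\[
\tilde J=MJ+F(\nabla M)^T,\qquad\delta=-M\tilde J^{-1}F .
\]
Thus $C=P^{-1}\tilde J$ is a rank one update of $A=MP^{-1}J$. In the inner product defined by $P$ the matrix $A$ is self-adjoint, although $C$ in general is not. Moreover, $C^{-1}B=-\delta(\nabla\ln M)^T$, so in this inner product we may take
\[
\beta=\max\big\{1,\ \|\delta\|_P\,\|\nabla\ln M\|_{P^{-1}}\big\}.
\]

Suppose that preconditioned MINRES reaches the tolerance $\eps\le1/6$ on $J$ within $k$ iterations for every right-hand side. By Corollary \ref{cor:normal}, GMRES in the same inner product reaches it on $\tilde J$ within
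\[
16k\ln(ek)+\frac{2k\ln\beta}{\ln(1/(2\eps))}
\]
iterations, again for every right-hand side. (For the particular right-hand side $F$, the Sherman--Morrison formula avoids the update altogether.) The mesh, the accuracy of the inner solves and the number of deflated solutions enter this bound only through $k$ and $\ln\beta$.

\end{document}
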